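\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Bounds on the Informational Advantage in the Two-Bidder All-Pay Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a bidder's chance of winning a two-bidder all-pay auction can depend on what the bidders know about each other. Each bidder knows their own positive value. The joint distribution of values and all further signals, public or private, are arbitrary. For every prior, the equilibrium winning probabilities that arise across information structures form an interval with explicit endpoints. If the values are exchangeable, no bidder wins with probability above $\frac12+\frac1{2\pi}\approx0.659$, and this constant is best possible. The same upper bound holds for every monotone, anonymous and scale-invariant contest success function. For the all-pay auction with i.i.d.\ values, the best constant is strictly smaller and exceeds $0.628$; its exact value is left open. With independent bounded values, a more informative public signal about one bidder weakly raises the winning probability and the payoff of every type of the other.
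\end{abstract}

\section{Introduction}

This paper asks how far information alone can tilt a two-bidder all-pay auction. Two lobbyists, litigants or research firms may be equally strong ex ante and yet know very different amounts about each other. One may have a spy, or the other may be subject to disclosure rules. Does the better-informed side win more often, and can it be made to win almost always? The explicit equilibrium of Ding (2026) covers all bounded distributions of independent private values. Private signals about the rival, however, make the bidders' types correlated, and equilibria with correlated types need not even be monotone (Rentschler and Turocy, 2016).

We assume only that each bidder knows their own value. Theorem~\ref{th:range} gives, for every prior, the exact set of ex ante winning probabilities across all information structures and equilibria. The main result, Theorem~\ref{th:pi}, removes the dependence on the prior. If the values are exchangeable, then in every equilibrium of every information structure,
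\[
\frac12-\frac1{2\pi}\;\le\;\Pr(\text{bidder 1 wins})\;\le\;\frac12+\frac1{2\pi}.
\]
Information therefore never makes one of two evenly matched bidders a two-to-one favourite. The constant cannot be improved, even for conditionally i.i.d.\ values. The theorem also gives the least expenditure of effort that is compatible with a given advantage.

The starting point is Ding's matching equation. It says that two quantiles place the same bid when the types above them have the same aggregate marginal cost, where the marginal cost of a type is the reciprocal of its value. Once it is written in terms of bids, this equation holds under every information structure (Lemma~\ref{lm:match}). It implies that a bidder's winning probability equals the value of a zero-sum game. That value is monotone in information, so the extreme case is the one in which one bidder's value is revealed and the other's stays private. There the quantile formula applies.

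It remains to optimize over priors. We do so with a single deviation, in which a bidder bids their own value times a scaled $\mathrm{Beta}(\frac12,\frac32)$ variable. Its probability of losing is controlled by the arctangent of the ratio of the two values, and symmetry fixes the expectation of this arctangent. The case of equality identifies the unique limiting distribution of the ratio. It also shows that i.i.d.\ priors stay bounded away from the constant, although they come within $0.032$ of it (Proposition~\ref{pr:rigid}).

Earlier work on information in all-pay auctions mostly compares particular regimes or assumes two types. Morath and M\"unster (2008) compare private with complete information. Kovenock, Morath and M\"unster (2015) also consider one-sided revelation, and find that sharing one's information is strictly dominated when the bidders decide independently. With binary values, Szech (2011) studies partial disclosure, Lu, Ma and Wang (2018) and Kuang, Zhao and Zheng (2019) study public signals, and Chen (2017, 2019) studies private signals about the rival. Closest in robustness is Pavlov (2023). He shows that with two bidders, independent private values and no reserve price, cheap talk does not change equilibrium payoffs. The signals here need not be volunteered, and they do change outcomes. Seeking bounds over all information structures follows Bergemann, Brooks and Morris (2017), who study bids and revenue in first-price auctions. To our knowledge, neither the range of winning probabilities nor a prior-free bound on it has been obtained for the all-pay auction.

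Several tools are borrowed. Strategically zero-sum games are due to Moulin and Vial (1978), and Pavlov (2023) uses this property of the all-pay auction. That information helps in zero-sum games is classical; see P\k{e}ski (2008). Equality of the two players' expected costs is familiar from common-value contests (W\"arneryd, 2003; Aiche et al., 2017), and Siegel (2014) obtains identical bid distributions in common-value all-pay auctions. Random deviations proportional to one's own value are used for welfare bounds by Syrgkanis and Tardos (2013).

The remaining results are comparative statics. We find the sharp bound under any multiplicative handicap (Proposition~\ref{pr:handicap}). We show that the constant $\frac12+\frac1{2\pi}$ bounds every monotone, anonymous and scale-invariant contest, including Tullock contests of any exponent (Proposition~\ref{pr:noise}). For independent bounded values, public information about the rival helps each type separately (Theorem~\ref{th:type}). That theorem also replaces the first-order dominance condition in Corollary~2 of Kirkegaard (2008) and Corollary~2 of Ding (2026) with a necessary and sufficient one.

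Section~\ref{sec:bounds} establishes the bounds, Section~\ref{sec:cs} contains the comparative statics, and Section~\ref{sec:end} discusses what remains open. Proofs not given in the text are in the Appendix.

\section{The Explicit Bounds}\label{sec:bounds}

Two bidders compete for one prize. Their values $(v_1,v_2)$ have an arbitrary joint distribution on $(0,\infty)^2$, called the prior, with marginals $F_1,F_2$. Throughout, $j$ denotes the rival of $i$. Bids are nonnegative and simultaneous, and bidder $i$ receives $v_i\chi(b_i,b_j)-b_i$, where
\[
\chi(x,y)=\one\{x>y\}+\tfrac12\one\{x=y\}.
\]

An \emph{information structure} is a pair of signals $(s_1,s_2)$ in standard Borel spaces, jointly distributed with the values, such that $v_i$ is a function of $s_i$. A strategy of bidder $i$ is a measurable function of $s_i$ and of a private uniform variable that is independent of everything else. We identify a strategy with the random bid it generates. In a Bayesian Nash equilibrium (BNE), each bid is almost surely a best response given the bidder's signal. We do not need every information structure to have a BNE. The bounds apply to those that exist, and the equilibria that establish sharpness are constructed.

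For a BNE $(b_1,b_2)$, write
\[
w_i=\E\,\chi(b_i,b_j),\qquad D_i=\E[b_i/v_i],\qquad u_i=w_i-D_i .
\]
Thus $w_i$ is the winning probability, and $w_1+w_2=1$. If the prize is worth one and $1/v_i$ is the marginal cost of effort, as in Zheng (2019), then $D_i$ is the expected cost and $u_i$ is the expected payoff. Bidder $i$ knows $v_i$, so dividing payoffs by $v_i$ preserves best responses. Hence
\begin{equation}\label{eq:ic}
u_i\ge\E\bigl[\chi(b_i',b_j)-b_i'/v_i\bigr]\qquad\text{for every strategy }b_i'.
\end{equation}
Taking $b_i'=0$ gives $u_i\ge0$ and $D_i\le1$.

For a distribution $\Lambda$ on $[0,\infty]$, let
\[
Q_\Lambda(p)=\inf\{r:\Lambda([0,r])\ge p\},\qquad S_\Lambda(p)=\int_p^1\frac{dt}{Q_\Lambda(t)},
\]
with $1/0=\infty$ and $1/\infty=0$. Mass at $0$ or $\infty$ will occur only in limits. We write $Q_i,S_i$ when $\Lambda=F_i$. In Ding (2026), quantiles $p$ and $q$ of the two bidders place the same positive bid when $S_1(p)=S_2(q)$. The following form of this equation needs neither independence nor monotone bidding.

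\begin{lemma}[Matching equation]\label{lm:match}
In every BNE of every information structure,
\[
\E\left[\frac{\one\{b_1>b\}}{v_1}\right]=\E\left[\frac{\one\{b_2>b\}}{v_2}\right]\qquad\text{for all }b\ge0,
\]
and $D_1=D_2$. We denote the common expected cost by $D$.
\end{lemma}

The reason is that stretching bidder 1's bids by an increasing bijection has the same effect on the allocation as compressing bidder 2's bids by its inverse. Neither change is profitable, so their marginal costs must agree. Appendix~\ref{ap:match} gives the argument.

\begin{prop}\label{pr:mono}
Let $(s_1,s_2)$ and $(\hat s_1,\hat s_2)$ be information structures on one probability space, with the same values. Suppose that $s_1$ is a function of $\hat s_1$ and that $\hat s_2$ is a function of $s_2$. Then any BNE of the first and any BNE of the second satisfy $w_1\le\hat w_1$. In particular, all BNE of one information structure have the same winning probabilities.
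\end{prop}

\begin{proof}
For strategies with finite expected costs, define
\[
L(b_1,b_2)=\E\bigl[\chi(b_1,b_2)-b_1/v_1+b_2/v_2\bigr].
\]
By \eqref{eq:ic}, in a BNE bidder 1 maximizes $L$ and bidder 2 minimizes it. By Lemma~\ref{lm:match}, its equilibrium value is bidder 1's winning probability. Let $(b_1,b_2)$ and $(\hat b_1,\hat b_2)$ be the two equilibria. The strategy $\hat b_2$ is feasible with signal $s_2$, and $b_1$ is feasible with signal $\hat s_1$. Therefore
\[
w_1=L(b_1,b_2)\le L(b_1,\hat b_2)\le L(\hat b_1,\hat b_2)=\hat w_1.\qedhere
\]
\end{proof}

The opposite ranking holds in the common-value contest of W\"arneryd (2003), where the uninformed player wins more often. That player does not know the value of the prize, so \eqref{eq:ic} is unavailable.

Proposition~\ref{pr:mono} directs attention to auctions in which one value is commonly known. Define
\[
\alpha(\Lambda)=\inf\{p\in(0,1]:S_\Lambda(p)\le1\},\qquad
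\Psi(\Lambda)=\int_0^1\bigl(1-S_\Lambda(p)\bigr)^+dp .
\]
For bounded values, the next lemma is a special case of Ding's Theorem~1. Appendix~\ref{ap:range} verifies it directly.

\begin{lemma}\label{lm:one}
Let $v_2=1$, and let $v_1=Q_\Lambda(p)$, where $\Lambda$ is a distribution on $(0,\infty)$ and the uniform variable $p$ is observed by bidder 1 only. Put $\alpha=\alpha(\Lambda)$. There is a BNE in which bidder 1 bids $(p-\alpha)^+$ and bidder 2's bid has c.d.f.\ $1-S_\Lambda(\alpha+b)$ on $[0,1-\alpha]$. Quantile $p$ wins with probability $(1-S_\Lambda(p))^+$. Moreover, $w_1=\Psi(\Lambda)$ and $u_2=\alpha(\Lambda)$.
\end{lemma}

Let $\Lambda_i(y)$ be the conditional distribution of $v_i/v_j$ given $v_j=y$.

\begin{theo}\label{th:range}
Fix any prior, and put $\bar w_i=\E\,\Psi(\Lambda_i(v_j))$. The set of values of $w_1$ over all information structures and all their BNE is
\[
[\,1-\bar w_2,\ \bar w_1\,].
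\]
Bidder $i$ wins with probability $\bar w_i$ when $v_j$ is made public and bidder $j$ learns nothing further.
\end{theo}

\begin{eg}
Let the values be independent and uniform on $(0,1]$. For $\Lambda=\Lambda_1(y)$ we have $S_\Lambda(p)=-y\ln p$, so $\Psi(\Lambda)=1-y+ye^{-1/y}$. Hence
\[
\bar w_1=\bar w_2=\frac12+\int_0^1ye^{-1/y}\,dy\approx0.610 .
\]
Information can thus move a bidder's chance of winning between about $39\%$ and $61\%$, and no further.
\end{eg}

Call the bidders \emph{evenly matched} if $v_1/v_2$ and $v_2/v_1$ have the same distribution. This holds whenever the values are exchangeable.

\begin{theo}\label{th:pi}
If the bidders are evenly matched, then every BNE of every information structure satisfies
\begin{equation}\label{eq:main}
w_i\le\frac12+\sqrt{\frac{2D}{\pi}}-D,\qquad i=1,2.
\end{equation}
Consequently,
\begin{equation}\label{eq:const}
\Bigl|w_i-\frac12\Bigr|\le\frac1{2\pi},\qquad |u_1-u_2|\le\frac1\pi,\qquad u_i\le\frac12+\frac1{4\pi}.
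\end{equation}
For each $d\in(0,\frac1{2\pi}]$, there is a sequence of priors with bounded, conditionally i.i.d.\ values, together with information structures and BNE, along which $D\to d$ and $w_1\to\frac12+\sqrt{2d/\pi}-d$. In particular, all three constants in \eqref{eq:const} are best possible.
\end{theo}

The following heuristic, which the proof does not use, explains where $\pi$ comes from. Take $v_2=1$, and let $b(r)$ be the bid of bidder 1 with value $r$. Suppose that a mass $m$ of values is comparable with $1$ and bids actively, while the rest is negligible or enormous. By Lemma~\ref{lm:one}, $b(r)$ is the mass of active types below $r$. Symmetry then gives $b(r)+b(1/r)=m$. At an extremal prior, moving a pair of types $\{r,1/r\}$ should have no first-order effect on $L$. By the envelope theorem the two types then incur equal costs, so $b(r)/r=r\,b(1/r)$. Thus $b(r)=mr^2/(1+r^2)$, which is $m\sin^2\theta$ for $r=\tan\theta$. The proof lets bidder 2 deviate to the bid distribution against which this function is a best response.

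\begin{proof}[Proof of \eqref{eq:main} and \eqref{eq:const}]
Let $\xi$ have density $\frac2\pi\sqrt{(1-x)/x}$ on $(0,1)$. This is the $\mathrm{Beta}(\frac12,\frac32)$ distribution, with mean $\frac14$. Its c.d.f.\ $H$ is concave on $[0,\infty)$, and for $\theta\in(0,\pi/2)$,
\[
H(\sin^2\theta)=\frac2\pi(\theta+\sin\theta\cos\theta),\qquad H'(\sin^2\theta)=\frac2\pi\cot\theta .
\]
The tangent at $\sin^2\theta$ therefore has intercept $2\theta/\pi$. Setting $r=\tan\theta$ gives
\begin{equation}\label{eq:tangent}
H(x)\le\frac2\pi\Bigl(\arctan r+\frac xr\Bigr)\qquad\text{for all }x\ge0,\ r>0,
\end{equation}
with equality exactly when $x=r^2/(1+r^2)$.

Fix $m>0$, and let bidder 2 deviate to $mv_2\xi$, with $\xi$ drawn independently. This is feasible under every information structure. The deviation has expected cost $m/4$. By \eqref{eq:tangent} with $r=v_1/v_2$, it loses with probability
\begin{equation}\label{eq:lose}
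\E\,H\Bigl(\frac{b_1}{mv_2}\Bigr)\le\frac2\pi\,\E\arctan\frac{v_1}{v_2}+\frac2{\pi m}\,\E\frac{b_1}{v_1}=\frac12+\frac{2D}{\pi m}.
\end{equation}
The last step uses $\arctan r+\arctan(1/r)=\pi/2$ and the symmetry of the ratio. By \eqref{eq:ic},
\[
u_2\ge\sup_{m>0}\Bigl\{\frac12-\frac{2D}{\pi m}-\frac m4\Bigr\}=\frac12-\sqrt{\frac{2D}\pi}.
\]
Since $w_1=1-u_2-D$, this is \eqref{eq:main} for $i=1$. The case $i=2$ is symmetric.

The right side of \eqref{eq:main} is largest at $D=\frac1{2\pi}$, where it equals $\frac12+\frac1{2\pi}$. This proves the first bound in \eqref{eq:const}. The second follows from $u_1-u_2=2w_1-1$. Finally, $u_i\le\frac12+\sqrt{2D/\pi}-2D$, and this expression has maximum $\frac12+\frac1{4\pi}$ at $D=\frac1{8\pi}$.
\end{proof}

\begin{rmk}
Symmetry enters only in the last step of \eqref{eq:lose}. For an arbitrary prior, the same proof shows that $w_1$ is always within $\frac1{2\pi}$ of $\frac2\pi\E\arctan(v_1/v_2)$. Hence the interval in Theorem~\ref{th:range} has length at most $1/\pi$ for \emph{every} prior.
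\end{rmk}

Sharpness is proved in Appendix~\ref{ap:sharp}. For $m\in(0,1]$, let $\Gamma_m$ be the distribution on $[0,\infty]$ with mass $\frac{1-m}2$ at each endpoint and
\[
\Gamma_m\bigl((0,r]\bigr)=\frac{mr^2}{1+r^2}\qquad(0<r<\infty).
\]
In the construction, the ratio of the values converges in distribution to $\Gamma_m$. Both values also contain a widely dispersed common factor, so a bidder's own value says almost nothing about the ratio. The next result shows that the limiting ratio is forced and that some dependence is needed when the marginals are identical.

\begin{prop}\label{pr:rigid}
\textup{(i)} Along any sequence of evenly matched priors, information structures and BNE with $w_1\to\frac12+\frac1{2\pi}$, the distribution of $v_1/v_2$ converges weakly on $[0,\infty]$ to $\Gamma_{2/\pi}$. In particular, the bound is never attained.

\textup{(ii)} The supremum $w^{\mathrm{iid}}$ of $w_1$ over i.i.d.\ priors, information structures and BNE satisfies
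\[
0.628<w^{\mathrm{iid}}<\frac12+\frac1{2\pi}.
\]
\end{prop}

\section{Comparative Statics}\label{sec:cs}

We now vary the rules of the contest, first through a handicap and then through noise. We then ask which types of a bidder share in the gain from information.

\subsection{Handicaps}

An organizer who suspects that one bidder is better informed might discount that bidder's bid. Suppose that bidder 1 wins with probability $\chi(\kappa b_1,b_2)$ for a fixed $\kappa>0$.

\begin{prop}\label{pr:handicap}
With handicap $\kappa$, the supremum of $w_1$ over evenly matched priors, information structures and BNE is
\[
M(\kappa)=\begin{cases}\dfrac12+\dfrac{\kappa}{2\pi}&\kappa\le\pi/2,\\[10pt] 1-\dfrac{\pi}{8\kappa}&\kappa\ge\pi/2,\end{cases}
\]
and the infimum is $1-M(1/\kappa)$.
\end{prop}

\begin{proof}
Measuring bidder 1's bid by $\kappa b_1$ gives the original auction with values $(\kappa v_1,v_2)$ and leaves expected costs unchanged. So $D_1=D_2=D$. The deviation $mv_2\xi$ now loses with probability $\E H(\kappa b_1/(mv_2))\le\frac12+\frac{2\kappa D}{\pi m}$. Optimizing over $m$ and using $u_2\ge0$, we obtain
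\[
w_1=1-u_2-D\le\min\Bigl\{\frac12+\sqrt{\frac{2\kappa D}\pi},\,1\Bigr\}-D .
\]
The right side is largest at $D=\min\{\frac\kappa{2\pi},\frac\pi{8\kappa}\}$, where it equals $M(\kappa)$. Lemma~\ref{lm:approx} in the Appendix, with $m=\min\{1,2\kappa/\pi\}$, shows that this value is approached. Exchanging the bidders gives the infimum.
\end{proof}

Since $M(\kappa)>\frac12$ for every $\kappa$, no fixed handicap keeps an informed bidder from being the favourite under all evenly matched priors.

\subsection{Noisy Contests}

Replace $\chi$ by any contest success function $\chi:\mathbb R_+^2\to[0,1]$ that is
\begin{itemize}
\item \emph{monotone}: $\chi(x,y)$ is nondecreasing in $x$;
\item \emph{anonymous}: $\chi(x,y)+\chi(y,x)=1$;
\item \emph{scale-invariant}: $\chi(tx,ty)=\chi(x,y)$ for all $t>0$.
\end{itemize}
Continuity is not required. The class contains the Tullock function $x^\gamma/(x^\gamma+y^\gamma)$, with value $\frac12$ at the origin, for every $\gamma>0$.

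\begin{prop}\label{pr:noise}
Proposition~\ref{pr:mono} holds for every such $\chi$. If the bidders are evenly matched, then \eqref{eq:main} and \eqref{eq:const} also hold in every BNE of every information structure.
\end{prop}

Such a contest acts like an all-pay auction with a random handicap that favours neither side, and multiplying the ratio of values by this handicap preserves its symmetry. Appendix~\ref{ap:noise} makes this precise. Together with the sharpness in Theorem~\ref{th:pi}, the proposition shows that no contest in the class allows a larger informational advantage between evenly matched bidders than the all-pay auction does.

\subsection{Public Disclosure, Type by Type}

Return to the all-pay auction, and assume in this subsection that the values are independent and bounded. We use Theorem~1 of Ding (2026) in the following form. When bidders observe only their own values, the equilibrium distribution of each bidder's value and bid is unique. It is generated by nondecreasing bid functions of the quantiles. Quantile $p\in(0,1]$ of bidder $i$ wins with probability $W_i(p)$ and bids $b_i(p)$, where
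\begin{equation}\label{eq:ding}
W_i(p)=\inf\{q\in(0,1]:S_j(q)\le S_i(p)\},\qquad b_i(p)=\int_0^pQ_i\,dW_i .
\end{equation}
The function $W_i$ is continuous, and we set $W_i(0)=W_i(0^+)$.\footnote{In Ding's notation, $W_1=\phi$ and $W_2=\phi^{-1}$. The expression for $b_i$ follows from the bid formulas there, the identity $b_1=b_2\circ\phi$, and a change of variables.} The interim payoff of quantile $p$ is $U_i(p)=Q_i(p)W_i(p)-b_i(p)$.

A \emph{public signal about bidder $j$} is a signal $\sigma$, seen by both bidders, such that $(\sigma,v_j)$ is independent of $v_i$. Suppose that the bidders see only $\sigma$ and their own values. Then \eqref{eq:ding} applies after each realization, with the posterior in place of $F_j$.

\begin{theo}\label{th:type}
Let the values be independent and bounded.

\textup{(i)} If a public signal about bidder $j$ is replaced by a Blackwell more informative one, then the expectations of $W_i(p)$ and $U_i(p)$ weakly increase for every $p\in(0,1]$.

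\textup{(ii)} Replacing $F_j$ by $\hat F_j$ weakly lowers $U_i(p)$ for every $F_i$ and every $p\in(0,1]$ if and only if $\hat S_j\le S_j$ on $(0,1]$.
\end{theo}

The condition in (ii) says that the rival's marginal cost $1/v_j$ falls in the sense of second-order stochastic dominance. A rival thus becomes tougher either by becoming stronger, as in Kirkegaard (2008) and Ding (2026), or by having a less predictable cost. Part (i) holds because $W_i(p)$ is a supremum of affine functions of $F_j$; see Appendix~\ref{ap:type}.

By Proposition~\ref{pr:mono}, a private signal also weakly raises a bidder's overall chance of winning. It need not do so for each type.

\begin{eg}
Let $v_1$ be uniform on $\{2,3\}$ and $v_2$ be uniform on $\{\frac14,1\}$, independently. Without signals, \eqref{eq:ding} gives $W_1(p)=1-(1-p)/3$ for $p>\frac12$. So the type $v_1=3$ loses with probability $\frac1{12}$.

Now let bidder 1 privately see a report of $v_2$ that is correct with probability $\frac34$, independently of the values. Let $\rho\in\{\frac34,\frac14\}$ be the resulting posterior probability of $v_2=1$. If the type $v_2=\frac14$ bids zero, bidder 1 ranks positive bids as if holding value $\rho v_1$ against the type $v_2=1$ alone. Given $v_2=1$, the variable $\rho v_1$ equals $\frac94,\frac32,\frac34,\frac12$ with probabilities $\frac38,\frac38,\frac18,\frac18$. These atoms contribute $\frac16,\frac14,\frac16,\frac14$ to $S$, so $\alpha=0$.

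Take the strategies of Lemma~\ref{lm:one}. The type $v_2=\frac14$ then faces bids with density at most $3$, so zero is indeed optimal for it, and we have a BNE. In this BNE, the type $v_1=3$ loses with probability
\[
\frac38\cdot\frac1{12}+\frac18\Bigl(\frac16+\frac14+\frac1{12}\Bigr)=\frac3{32}>\frac1{12}.
\]
\end{eg}

\section{Conclusion}\label{sec:end}

When two bidders know their own values, information about the rival weakly raises the chance of winning an all-pay auction, and the size of the effect can be computed for every prior. Between evenly matched bidders, the supremum of the advantage over one half is exactly $\frac1{2\pi}$. Both conclusions rest on the fact that the matching equation survives correlation and private signals.

Knowledge of one's own value cannot be dispensed with. Let the values be i.i.d., equal to $1/\epsilon$ with probability $\epsilon$ and to $\epsilon$ otherwise. If bidder 1 sees only $v_1$ and bidder 2 sees nothing, then bidder 2 acts as if holding the known value $\E v_2\ge1$. The equilibrium of Lemma~\ref{lm:one}, rescaled, then has $w_1\le2\epsilon$.

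Three questions remain open. The first is the exact value of $w^{\mathrm{iid}}$. The second is the range of expected revenue across information structures, which the zero-sum argument does not determine. The third is whether comparable bounds hold with three or more bidders, where that argument is unavailable.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aiche, A., E. Einy, O. Haimanko, D. Moreno, A. Sela and B. Shitovitz (2017). Information in Tullock contests. Discussion Paper 17-10, Ben-Gurion University.
\item Bergemann, D., B. Brooks and S. Morris (2017). First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica} 85, 107--143.
\item Chen, Z. (2017). Spying in contests. Working paper.
\item Chen, Z. (2019). Information disclosure in contests: Private versus public signals. Working paper.
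\item Ding, Y. (2026). An explicit solution for the two-bidder all-pay auction with arbitrary type distributions. arXiv:2609.14041.
\item Kirkegaard, R. (2008). Comparative statics and welfare in heterogeneous all-pay auctions: Bribes, caps, and performance thresholds. \emph{The B.E. Journal of Theoretical Economics} 8(1).
\item Kovenock, D., F. Morath and J. M\"unster (2015). Information sharing in contests. \emph{Journal of Economics \& Management Strategy} 24, 570--596.
\item Kuang, Z., H. Zhao and J. Zheng (2019). Information design in simultaneous all-pay auction contests. Working paper.
\item Lu, J., H. Ma and Z. Wang (2018). Ranking disclosure policies in all-pay auctions. \emph{Economic Inquiry} 56, 1464--1485.
\item Morath, F. and J. M\"unster (2008). Private versus complete information in auctions. \emph{Economics Letters} 101, 214--216.
\item Moulin, H. and J.-P. Vial (1978). Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory} 7, 201--221.
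\item Pavlov, G. (2023). Correlated equilibria and communication equilibria in all-pay auctions. \emph{Review of Economic Design}, doi:10.1007/s10058-023-00333-x.
\item P\k{e}ski, M. (2008). Comparison of information structures in zero-sum games. \emph{Games and Economic Behavior} 62, 732--735.
\item Rentschler, L. and T. L. Turocy (2016). Two-bidder all-pay auctions with interdependent valuations, including the highly competitive case. \emph{Journal of Economic Theory} 163, 435--466.
\item Siegel, R. (2014). Asymmetric all-pay auctions with interdependent valuations. \emph{Journal of Economic Theory} 153, 684--702.
\item Syrgkanis, V. and \'E. Tardos (2013). Composable and efficient mechanisms. \emph{Proceedings of the 45th ACM Symposium on Theory of Computing}, 211--220.
\item Szech, N. (2011). Asymmetric all-pay auctions with two types. Working paper, University of Bonn.
\item W\"arneryd, K. (2003). Information in conflicts. \emph{Journal of Economic Theory} 110, 121--136.
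\item Zheng, C. Z. (2019). Necessary and sufficient conditions for peace: Implementability versus security. \emph{Journal of Economic Theory} 180, 135--166.
\end{list}

\appendix
\numberwithin{equation}{section}
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lm:match}}\label{ap:match}

Let $\psi:\mathbb R_+\to\mathbb R$ be $1$-Lipschitz with $\psi(0)=0$. For $0<|\epsilon|\le\frac12$, the map $g_\epsilon(x)=x+\epsilon\psi(x)$ is an increasing bijection of $\mathbb R_+$. Its inverse satisfies
\[
g_\epsilon^{-1}(x)=x-\epsilon\psi(g_\epsilon^{-1}(x)),\qquad g_\epsilon^{-1}(x)\le2x .
\]
Apply \eqref{eq:ic} to the deviation $g_\epsilon(b_1)$ of bidder 1 and to the deviation $g_\epsilon^{-1}(b_2)$ of bidder 2. For all pairs of bids, including ties,
\begin{equation}\label{eq:sum}
\chi(g_\epsilon(b_1),b_2)+\chi(g_\epsilon^{-1}(b_2),b_1)=1 .
\end{equation}
The winning probabilities therefore cancel when the two inequalities are added. What remains is
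\[
\epsilon\,\E\frac{\psi(b_1)}{v_1}\ge\epsilon\,\E\frac{\psi(g_\epsilon^{-1}(b_2))}{v_2}.
\]
The integrand on the right is bounded in absolute value by $2b_2/v_2$, which is integrable. Divide by $\epsilon$ and let $\epsilon\to0$ from each side. Dominated convergence gives
\[
\E[\psi(b_1)/v_1]=\E[\psi(b_2)/v_2].
\]
By linearity, this holds for every Lipschitz $\psi$ with $\psi(0)=0$. The choice $\psi(x)=x$ gives $D_1=D_2$. The choice $\psi(x)=\min\{1,n(x-b)^+\}$ and monotone convergence give the matching equation, both sides of which may be infinite at $b=0$.\qed

\subsection{Proofs of Lemma~\ref{lm:one} and Theorem~\ref{th:range}}\label{ap:range}

\begin{proof}[Proof of Lemma~\ref{lm:one}]
Drop the subscript $\Lambda$. The function $S$ is finite and continuous on $(0,1]$, with $S(1)=0$. So $\alpha<1$ and $S(\alpha)\le1$, and $S(\alpha)=1$ if $\alpha>0$. Thus $G(b)=1-S(\alpha+b)$, extended by $1$ beyond $1-\alpha$, is a c.d.f.\ on $\mathbb R_+$. Its only possible atom is at zero, and that requires $\alpha=0$.

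Quantile $p>0$ of bidder 1 obtains a normalized payoff of at most $G(b)-b/Q(p)$ from the bid $b$. Equality holds if $b>0$ or $\alpha>0$, and hence at $b=(p-\alpha)^+$. The density of $G$ is $1/Q(\alpha+b)$ on $(0,1-\alpha)$ and zero afterwards. It is at least $1/Q(p)$ for $b<p-\alpha$ and at most $1/Q(p)$ for $b>p-\alpha$. So $(p-\alpha)^+$ is optimal. It wins with probability $G((p-\alpha)^+)=(1-S(p))^+$.

Bidder 2 obtains $\min\{\alpha+b,1\}-b$ from a bid $b>0$. This is at most $\alpha$, with equality on $(0,1-\alpha]$. The zero bid yields $\alpha/2$, and it has positive probability only if $\alpha=0$. So $G$ is optimal and $u_2=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:range}]
Given any information structure $(s_1,s_2)$, put $\hat s_1=(s_1,v_2)$ and $\hat s_2=v_2$. We construct a BNE of $(\hat s_1,\hat s_2)$. Write $r=v_1/v_2$ and $\Lambda=\Lambda_1(v_2)$. Using the private uniform variable $\omega$, bidder 1 computes
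\[
p=\Lambda([0,r))+\omega\Lambda(\{r\}).
\]
Conditional on $v_2$, this variable is uniform and $r=Q_\Lambda(p)$ almost surely. Let both bidders use the bids of Lemma~\ref{lm:one} for $\Lambda$, multiplied by $v_2$. These strategies are measurable, because conditional quantile functions are jointly measurable.

Given $v_2$, bidder 2's bid is independent of $s_1$. Lemma~\ref{lm:one} therefore shows that the profile is a BNE, with
\begin{equation}\label{eq:onesided}
\hat w_1=\E\,\Psi(\Lambda_1(v_2))=\bar w_1,\qquad \hat u_2=\E\,\alpha(\Lambda_1(v_2)).
\end{equation}
By Proposition~\ref{pr:mono}, every BNE of $(s_1,s_2)$ has $w_1\le\bar w_1$. The construction with $s_1=v_1$ shows that publishing $v_2$ attains this bound. Symmetrically, $w_1\ge1-\bar w_2$, with equality when $v_1$ is published instead. Every intermediate value is obtained by letting an independent public coin decide which value is published.
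\end{proof}

\subsection{Proof of sharpness in Theorem~\ref{th:pi}}\label{ap:sharp}

Let $\mathcal P$ be the set of distributions on $[0,\infty]$. It is compact and metrizable under weak convergence. For $\Lambda\in\mathcal P$ and $\alpha=\alpha(\Lambda)$, we have $S_\Lambda>1$ on $(0,\alpha)$ and $S_\Lambda\le1$ on $(\alpha,1)$. In particular, $Q_\Lambda>0$ on $(\alpha,1)$. Tonelli's theorem gives
\begin{equation}\label{eq:psi}
\Psi(\Lambda)=1-\alpha-\int_\alpha^1\frac{p-\alpha}{Q_\Lambda(p)}\,dp .
\end{equation}

\begin{lemma}\label{lm:cont}
The functions $\Psi$ and $\alpha$ are continuous on $\mathcal P$.
\end{lemma}

\begin{proof}
Let $\Lambda^n\to\Lambda$. Then $Q_{\Lambda^n}\to Q_\Lambda$ almost everywhere. Put $z=\Lambda(\{0\})$. For $p<z$, Fatou's lemma gives $S_{\Lambda^n}(p)\to\infty=S_\Lambda(p)$. For $p>z$, choose $p'\in(z,p)$ with $Q_{\Lambda^n}(p')\to Q_\Lambda(p')>0$. The functions $1/Q_{\Lambda^n}$ are then eventually uniformly bounded on $[p,1]$, so $S_{\Lambda^n}(p)\to S_\Lambda(p)$. Bounded convergence proves the claim for $\Psi$.

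Next, $\alpha(\Lambda)=\int_0^1\one\{S_\Lambda(p)>1\}\,dp$. The function $S_\Lambda$ is strictly decreasing wherever it is positive and finite, so it equals $1$ at no more than one point. Bounded convergence proves the claim for $\alpha$.
\end{proof}

\begin{lemma}\label{lm:approx}
Let $\kappa>0$ and $0<m\le\min\{1,2\kappa/\pi\}$. There is a sequence of priors with bounded, conditionally i.i.d.\ values for which the auction with handicap $\kappa$ and with $v_2$ published has equilibria satisfying
\[
w_1\to\frac{1+m}2-\frac{\pi m^2}{8\kappa},\qquad D\to\frac{\pi m^2}{8\kappa}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the limit.} Let $\Lambda$ be the distribution of $\kappa r$, where $r\sim\Gamma_m$. Its quantile function is $0$ below $\frac{1-m}2$ and $\infty$ above $\frac{1+m}2$. In between, it equals $\kappa\tan\theta$ at $p=\frac{1-m}2+m\sin^2\theta$. On this range,
\[
\frac{dp}{Q_\Lambda(p)}=\frac{2m}\kappa\cos^2\theta\,d\theta .
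\]
Thus $S_\Lambda(\frac{1-m}2)=\frac{\pi m}{2\kappa}\le1$, and $S_\Lambda$ is infinite at smaller quantiles. It follows that $\alpha(\Lambda)=\frac{1-m}2$. By \eqref{eq:psi},
\[
\Psi(\Lambda)=\frac{1+m}2-\frac{2m^2}\kappa\int_0^{\pi/2}\sin^2\theta\cos^2\theta\,d\theta=\frac{1+m}2-\frac{\pi m^2}{8\kappa}.
\]

\emph{Step 2: a ratio of i.i.d.\ variables.} Let $R_1,R_2$ be the square roots of independent standard exponential variables. Then $\Pr(R_1/R_2\le r)=r^2/(1+r^2)$. Independently, let $N_1,N_2$ be i.i.d.\ on a finite set of integers with $\Pr(N_1=N_2)=m$. Such variables exist because, on $k$ points, this probability takes every value in $[1/k,1]$. For $n\ge3$, set
\[
X_i=n^{N_i}\min\{n,\max\{R_i,1/n\}\}.
\]
As $n\to\infty$, the ratio $X_1/X_2$ converges almost surely to $0$, $R_1/R_2$ or $\infty$, according as $N_1<N_2$, $N_1=N_2$ or $N_1>N_2$. So the distribution $\Lambda^n$ of $\kappa X_1/X_2$ converges to $\Lambda$.

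\emph{Step 3: the common factor.} Choose $B_n>0$ with $|\ln X_i|\le B_n$. Let $Y$ be independent of $(X_1,X_2)$, with $\ln Y$ uniform on $[-nB_n,0]$. Put $v_i=YX_i$. These values are bounded, and they are i.i.d.\ given $Y$.

Whatever $(X_1,X_2)$ is, the conditional density of $\ln v_2$ equals $1/(nB_n)$ on $[-(n-1)B_n,-B_n]$. So $\ln v_2$ falls in this interval with probability $1-2/n$. For almost every such $v_2$, the conditional distribution of $\kappa v_1/v_2$ is $\Lambda^n$.

The handicapped auction is the original auction with values $(\kappa v_1,v_2)$. By \eqref{eq:onesided}, publishing $v_2$ gives a BNE in which $w_1$ and $u_2$ are within $2/n$ of $\Psi(\Lambda^n)$ and $\alpha(\Lambda^n)$. Lemma~\ref{lm:cont}, Step 1 and the identity $D=1-w_1-u_2$ give the stated limits.
\end{proof}

Take $\kappa=1$ and $m=\sqrt{8d/\pi}$. The condition $m\le2/\pi$ is equivalent to $d\le\frac1{2\pi}$. Lemma~\ref{lm:approx} then gives $D\to d$ and $w_1\to\frac12+\sqrt{2d/\pi}-d$. The choice $d=\frac1{2\pi}$ proves sharpness of the first two bounds in \eqref{eq:const}, and $d=\frac1{8\pi}$ proves sharpness of the third.\qed

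\subsection{Proof of Proposition~\ref{pr:rigid}}

For $\Lambda\in\mathcal P$, define
\[
\Delta(\Lambda)=\frac1{2\pi}+\frac2\pi\int\arctan r\,d\Lambda(r)-\Psi(\Lambda).
\]
This function is continuous by Lemma~\ref{lm:cont}. Let $\mathcal E$ be the set of distributions that agree with $\Gamma_{2/\pi}$ on subsets of $(0,\infty)$.

\begin{lemma}\label{lm:gap}
For every $\Lambda\in\mathcal P$ we have $\Delta(\Lambda)\ge0$, and $\Delta(\Lambda)=0$ implies $\Lambda\in\mathcal E$.
\end{lemma}

\begin{proof}
Write $m=2/\pi$, $\alpha=\alpha(\Lambda)$ and $Q=Q_\Lambda$. Inequality \eqref{eq:tangent} extends to $r=\infty$, where equality holds exactly when $x\ge1$. Since $\int_0^\infty(1-H(x))\,dx=\frac14$,
\[
1-\alpha-\frac m4\le\int_\alpha^1H\Bigl(\frac{p-\alpha}m\Bigr)dp
\le\frac2\pi\int_0^1\arctan Q(p)\,dp+\int_\alpha^1\frac{p-\alpha}{Q(p)}\,dp .
\]
By \eqref{eq:psi}, the difference between the two ends is $\Delta(\Lambda)$.

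Suppose that this difference is zero. Equality in the first step gives $1-\alpha\ge m$. Equality in the second gives $Q=0$ on $(0,\alpha)$, and equality in \eqref{eq:tangent} for almost every $p>\alpha$. Thus $p-\alpha=mQ(p)^2/(1+Q(p)^2)$ almost everywhere on $(\alpha,\alpha+m)$, and $Q=\infty$ on $(\alpha+m,1)$. Hence $\Lambda\in\mathcal E$.
\end{proof}

For evenly matched bidders, Theorem~\ref{th:range} and Lemma~\ref{lm:gap} give
\begin{equation}\label{eq:gap}
0\le\E\,\Delta(\Lambda_1(v_2))=\frac12+\frac1{2\pi}-\bar w_1\le\frac12+\frac1{2\pi}-w_1 .
\end{equation}

\emph{Proof of (i).} Let $f$ be continuous with compact support in $(0,\infty)$. The function $\Lambda\mapsto|\int f\,d\Lambda-\int f\,d\Gamma_{2/\pi}|$ is continuous and vanishes wherever $\Delta$ does. By compactness, for each $\epsilon>0$ it is at most $\epsilon+C_\epsilon\Delta(\Lambda)$ for some constant $C_\epsilon$. Evaluating at $\Lambda_1(v_2)$ and using \eqref{eq:gap} shows that $\E f(v_1/v_2)\to\int f\,d\Gamma_{2/\pi}$.

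Every limit point of the distributions of $v_1/v_2$ therefore belongs to $\mathcal E$. It is also invariant under $r\mapsto1/r$, so it equals $\Gamma_{2/\pi}$. This distribution has mass at $0$ and $\infty$, so no single prior attains the bound.

\emph{Proof of (ii), upper bound.} Suppose that a sequence of i.i.d.\ priors approaches $\frac12+\frac1{2\pi}$. By independence, for the $n$th prior we may take $\Lambda^n_1(y)$ to be the distribution of $v_1/y$ for every $y>0$. By \eqref{eq:gap}, there are $y_n$ with $\Delta(\Lambda_1^n(y_n))\to0$. Along a subsequence, $\Lambda_1^n(y_n)\to\Lambda\in\mathcal E$. Because $v_2$ has the same distribution as $v_1$,
\[
\Pr(2\le v_2/y_n\le3)\to\Lambda([2,3])>0 .
\]
Using \eqref{eq:gap} again, we can choose $t_n\in[2,3]$ with $\Delta(\Lambda_1^n(t_ny_n))\to0$. Along a further subsequence, $t_n\to t$. Then the distribution of $r/t$, with $r\sim\Lambda$, also belongs to $\mathcal E$. Conditional on $(0,\infty)$, its unique median is $1/t$, whereas every member of $\mathcal E$ has conditional median $1$. This is a contradiction.

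\emph{Proof of (ii), lower bound.} Let each value be uniform on $\{2^{-k}:k=0,\dots,7\}$. On the quantile interval of the value $2^{-\ell}$, the function $S_1$ is affine, with endpoint values $(2^\ell-1)/8$ and $(2^{\ell+1}-1)/8$. Given $v_2=2^{-k}$, the integrand in $\Psi$ is $(1-2^{-k}S_1)^+$. Keeping only the intervals with $\ell\le k+2$ gives
\[
\bar w_1\ge\frac1{64}\sum_{k=0}^7\ \sum_{\ell=0}^{\min\{k+2,7\}}\Bigl(1-\frac{3\cdot2^{\ell-1}-1}{2^{k+3}}\Bigr).
\]
The inner sum is $k+\frac32+(k+\frac92)2^{-k-3}$ for $k\le5$, and $8-749\cdot2^{-k-4}$ for $k=6,7$. These eight numbers add up to more than $40.23$, so $\bar w_1>0.628$.\qed

\subsection{Proof of Proposition~\ref{pr:noise}}\label{ap:noise}

For $\psi(x)=x$, identity \eqref{eq:sum} follows from anonymity and scale invariance. The argument of Appendix~\ref{ap:match} therefore still gives $D_1=D_2$. The proof of Proposition~\ref{pr:mono} needs nothing more.

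Let $f(x)=\chi(x,1)$. This function is nondecreasing, and $f(x)+f(1/x)=1$ for $x>0$. Let $\eta$ be a random variable in $[0,\infty]$, independent of everything else, with $\Pr(\eta\le x)=f(x^+)$ for $0\le x<\infty$. For $x>0$,
\[
\Pr(1/\eta\le x)=1-f\bigl((1/x)^-\bigr)=f(x^+),
\]
so $\eta$ and $1/\eta$ have the same distribution. For evenly matched bidders, the variable $r=v_1/(\eta v_2)$ thus has the same distribution as $1/r$.

Bidder 2's deviation to $mv_2\xi$ loses with probability
\[
\E f\Bigl(\frac{b_1}{mv_2\xi}\Bigr)\le\Pr(\eta mv_2\xi\le b_1).
\]
Condition on $(v_1,v_2,b_1,\eta)$. If $0<\eta<\infty$, then by \eqref{eq:tangent} the conditional probability of the event on the right is
\[
H\Bigl(\frac{b_1}{m\eta v_2}\Bigr)\le\frac2\pi\Bigl(\arctan r+\frac{b_1}{mv_1}\Bigr).
\]
The same bound holds if $\eta=0$, since then $\arctan r=\pi/2$. It also holds if $\eta=\infty$, since then the probability is zero. Taking expectations bounds the probability of losing by $\frac12+\frac{2D}{\pi m}$, as in \eqref{eq:lose}. The rest of the proof of \eqref{eq:main} and \eqref{eq:const} is unchanged.\qed

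\subsection{Proof of Theorem~\ref{th:type}}\label{ap:type}

We first derive two identities from \eqref{eq:ding}. For $p\in(0,1]$,
\begin{align}
W_i(p)&=\sup_{\lambda\ge0}\Bigl\{\int\min\{1,\lambda/v\}\,dF_j(v)-\lambda S_i(p)\Bigr\},\label{eq:W}\\
U_i(p)&=\int_0^{Q_i(p)}W_i(F_i(z))\,dz.\label{eq:U}
\end{align}

For \eqref{eq:W}, note that whenever $S_j(q)$ is finite,
\[
\int_0^1\min\{1,\lambda/Q_j(t)\}\,dt\le q+\lambda S_j(q).
\]
Equality holds if $q>0$ and $\lambda=Q_j(q)$. If $S_i(p)<S_j(0)$, then $q=W_i(p)$ is positive and solves $S_j(q)=S_i(p)$, so the supremum equals $q$. Otherwise $W_i(p)=0$. The inequality with $q=0$ then bounds the supremum by zero, and $\lambda=0$ attains this bound.

For \eqref{eq:U}, use the fact that $Q_i(t)>z$ exactly when $t>F_i(z)$. By Tonelli's theorem and the continuity of $W_i$,
\[
b_i(p)=\int_0^{Q_i(p)}\bigl[W_i(p)-W_i(F_i(z))\bigr]dz .
\]
Subtracting this from $Q_i(p)W_i(p)$ gives \eqref{eq:U}.

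\emph{Proof of (i).} Let $\sigma$ be a garbling of $\hat\sigma$, so that $F_j(\cdot\mid\sigma)=\E[F_j(\cdot\mid\hat\sigma)\mid\sigma]$. Neither signal changes $F_i$. The expression in braces in \eqref{eq:W} is affine in $F_j$. It is also continuous in $\lambda$, so the supremum may be taken over rational $\lambda$. Hence
\[
W_i\bigl(p;F_j(\cdot\mid\sigma)\bigr)\le\E\bigl[W_i\bigl(p;F_j(\cdot\mid\hat\sigma)\bigr)\bigm|\sigma\bigr]\quad\text{almost surely}.
\]
All types of bidder $i$ face the same distribution of signals. Taking expectations proves the claim for $W_i(p)$, and bounded convergence extends it to $p=0$. The claim for $U_i(p)$ follows from \eqref{eq:U}.

\emph{Proof of (ii).} If $\hat S_j\le S_j$, then $\hat W_i\le W_i$ by \eqref{eq:ding}, and $\hat U_i\le U_i$ by \eqref{eq:U}. Conversely, suppose that $\hat S_j(q)>S_j(q)$ for some $q\in(0,1)$. Let bidder $i$ have the value $v=1/S_j(q)$ with certainty. Then $S_i(0)=S_j(q)$, so
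\[
W_i(0)=q<\hat S_j^{-1}(S_j(q))=\hat W_i(0).
\]
By \eqref{eq:U}, bidder $i$'s payoff rises strictly from $vW_i(0)$ to $v\hat W_i(0)$.\qed

\end{document}
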